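# The Nonlinear Eigenvector Acceleration of Sinkhorn–Knopp Converges in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Sinkhorn–Knopp algorithm (Acc-SK) computes an entropic optimal transport matrix by a self-consistent field iteration. It is the inner solver of the bi-level algorithm of Roh, Bai and Li for Wasserstein discriminant analysis. Its inventors left its convergence open. We prove that it converges from every positive starting vector, with no damping or line search, and that its iteration count is polynomial. For an $n\times m$ cost matrix with entries in $[0,1]$, uniform marginals and regularization parameter $\lambda$, every entry of the transport matrix has relative error $\varepsilon$ after $O(nm(\lambda+\log nm))+\log_2\log_2(1/\varepsilon)$ iterations. An example of fixed size shows that the linear dependence on $\lambda$ is optimal. For nonnegative matrices, we identify the limit of the computed eigenvalues and prove that they eventually converge at the rate $1-1/(2n)$ or better, whatever the entries. This includes matrices on which the Sinkhorn–Knopp algorithm converges sublinearly.

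## 1 Introduction

Entropic optimal transport [5] amounts to scaling the rows and columns of the entrywise exponential $K=e^{-\lambda M}$ to prescribed sums. The usual solver is the Sinkhorn–Knopp (SK) algorithm [14]. The number of SK iterations needed for each additional digit can be exponential in $\lambda$. This matters in Wasserstein discriminant analysis (WDA) [8], where a large $\lambda$ is what captures the local structure of the data.

Aristodemo and Gemignani [3] rewrote the scaling equations as an eigenvector-dependent nonlinear eigenvalue problem (NEPv) and applied the self-consistent field (SCF) iteration. Each new iterate is the Perron vector of the Jacobian of the SK map at the current one. Roh, Bai and Li [13] extended this method to rectangular matrices, named it Acc-SK, and built their WDA algorithm on it. Both papers report convergence in a few iterations on matrices where SK stalls.

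The method has lacked a convergence theory. The first two open problems in [3, Section 4] ask for a convergence proof and for an extension to nonnegative matrices. The analysis in [13, Section 5.4] uses global convergence of Acc-SK without proving it. The contraction property of the SK map does not supply a proof, because Acc-SK iterates a different map.

**Related work.** The closest results are in [3], where the computed eigenvalues are shown to be at least $1$. Convergence is proved there for a variant with finitely many power steps, under assumptions that include geometric convergence of the iteration matrices.

For SK on square matrices, the asymptotic rate is $\sigma_2^2$, where $\sigma_2$ is the second singular value of the doubly stochastic limit [11]. The recent global bound of He [9] is proportional to $1/(1-\sigma_2^2)$. When only approximate scalings exist, the sharp order of the SK error is $1/k$ [15].

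Polynomial algorithms for matrix scaling are known. Linial, Samorodnitsky and Wigderson [12] repeatedly rescale a selected subset by a selected factor, and Dadush and Ramachandran [7] reduced their iteration count to $O(n^3\log(n/\varepsilon))$. The second-order methods of [2, 4] control their steps by box constraints or barriers. We do not improve the best running times. Our subject is the plain SCF iteration, which has no step control at all.

Our starting point is that Acc-SK is a multiplicative policy iteration in the sense of Howard and Matheson [10]; see also [1, 6]. Monotonicity of the eigenvalues is standard for such methods, and local quadratic convergence under smoothness assumptions appears in [6]. These facts do not give a polynomial bound. To obtain one, we combine a level-set argument of Cheeger type with the integrality of the marginals.

**Contributions.**

- Acc-SK converges globally for arbitrary marginals, and quadratically when $K>0$. For nonnegative $K$, its eigenvalues converge to an explicit Hall ratio, which equals $1$ exactly when the marginals are feasible (Theorem 4.1). This answers both questions of [3].
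- Near this limit, the eigenvalue error contracts by the factor $1-1/(2n)$ or better. For feasible marginals, neither the factor nor the threshold at which it applies depends on $K$ (Theorem 4.1).
- For positive $K$ and uniform marginals, the setting of [3, 13], the iteration count from any start is polynomial in the dimensions and linear in $\lambda$ (Theorem 4.2).
- Linear dependence on $\lambda$ is necessary, even in fixed dimension (Theorem 5.1).

All statements concern exact arithmetic.

**Paper outline.** Section 2 describes Acc-SK, and Section 3 analyzes one step. Section 4 contains the convergence theorems and Section 5 the lower bound. Section 6 concludes.

**Notation.** $\mathcal D(x)$ is the diagonal matrix with diagonal $x$, and $\mathbf 1$ is the vector of ones. The operations $\circ$ and $./$ and all inequalities are entrywise. For index sets we write $r(S)=\sum_{i\in S}r_i$ and $Q(S,C)=\sum_{i\in S,j\in C}Q_{ij}$. The *graph* of a nonnegative matrix is the bipartite graph on its rows and columns whose edges are the positive entries. Hilbert's projective distance is
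$$d_H(v,v')=\log\max_j(v'_j/v_j)-\log\min_j(v'_j/v_j).$$

## 2 The Accelerated Sinkhorn–Knopp Algorithm

**Matrix balancing problem.** Let $n,m\ge2$, let $r\in\mathbb R^n$ and $c\in\mathbb R^m$ be positive probability vectors, and let $K\in\mathbb R_+^{n\times m}$. We assume throughout that the graph of $K$ is connected, since otherwise the problem splits. We seek a matrix $\mathcal D(u)K\mathcal D(v)$ with row sums $r$ and column sums $c$. The marginals are *uniform* if $r=\mathbf 1/n$ and $c=\mathbf 1/m$.

For $v>0$, put
$$u=r./(Kv),\qquad R(v)=c./(K^Tu),$$
$$T(v)=\mathcal D(u)K\mathcal D(v),\qquad Q(v)=\mathcal D(u)K\mathcal D(R(v)).$$
Then $T(v)$ has row sums $r$, and $Q(v)$ has column sums $c$. SK is the iteration $v\leftarrow R(v)$.

If $K>0$, then $R$ has a positive fixed point $v_*$, unique up to scale [14], and the solution is $T_*=T(v_*)=Q(v_*)$. In this case we define
$$\Theta=\max_{i,i',j,j'}\frac{K_{ij}K_{i'j'}}{K_{ij'}K_{i'j}}.$$
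For $K=e^{-\lambda M}$ with $M\ge0$, we have $\log\Theta\le2\lambda\max_{ij}M_{ij}$.

**The SCF iteration.** The Jacobian of $R$ is
$$J(v)=\mathcal D(R(v))^2\,\mathcal D(c)^{-1}K^T\mathcal D(u)^2\,\mathcal D(r)^{-1}K .$$
It is nonnegative and irreducible. Given $v_0>0$, Acc-SK computes the Perron pairs
$$J(v_k)v_{k+1}=\mu_kv_{k+1},\qquad v_{k+1}>0 .$$
We write $Q_k=Q(v_k)$ and $T_k=T(v_k)$. The latter is the matrix returned by [13, Algorithm 1].

With $Q=Q(v)$, the matrix $J(v)$ is similar to $\mathcal D(c)^{-1}Q^T\mathcal D(r)^{-1}Q$. Its Perron root is therefore
$$\mu(Q)=\max_{z\ge0,\ z\neq0}\frac{\sum_jc_jy_j^2}{\sum_ir_iz_i^2},\qquad y=(Q^Tz)./c. \tag{1}$$

**Example 2.1.** Both [3] and [13] test $K=\begin{bmatrix}1&\epsilon\\1&1\end{bmatrix}$ for small $\epsilon$. Here $\Theta=1/\epsilon$ and $\sigma_2=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. Thus SK asymptotically spends on the order of $\epsilon^{-1/2}$ iterations per digit. We will see that Acc-SK is doubling its number of digits after $O(\log(1/\epsilon))$ iterations.

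## 3 One Step of Acc-SK

### 3.1 Comparison of Consecutive Iterates

The first lemma shows that $R(v')=\min_vJ(v)v'$ entrywise. This is what makes Acc-SK a policy iteration.

**Lemma 3.1.** *Let $v,v'>0$ and $Q=Q(v)$. Put*
$$z=(Kv')./(Kv),\qquad y=(Q^Tz)./c,\qquad a_j=y_j\sum_i\frac{Q_{ij}}{c_jz_i}.$$
*Then*
$$J(v)v'=y\circ R(v)=a\circ R(v'),\qquad 1\le a_j\le\cosh^2\!\big(d_H(v,v')/2\big).$$

*Proof.* Since $u_i(Kv')_i=r_iz_i$,
$$(J(v)v')_j=\frac{R(v)_j^2}{c_j}\sum_iK_{ij}u_iz_i=R(v)_jy_j.$$
The row scaling belonging to $v'$ is $u./z$, so
$$R(v')_j=R(v)_j\Big/\sum_i\frac{Q_{ij}}{c_jz_i}. \tag{2}$$
This proves the identities.

The number $a_j$ is the product of the means of $z$ and $1/z$ under the probability weights $Q_{ij}/c_j$. Also $\max z/\min z\le e^{d_H(v,v')}$. The two bounds are therefore the Cauchy–Schwarz and Kantorovich inequalities. ∎

Apply the lemma to $(v,v')=(v_k,v_{k+1})$, and write $Q=Q_k$ and $P=\mu_kT_{k+1}$. Since $P=\mathcal D(u./z)K\mathcal D(J(v)v')$, we obtain
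$$P_{ij}=Q_{ij}\frac{y_j}{z_i},\qquad P=Q_{k+1}\mathcal D(a),\qquad P\mathbf 1=\mu_kr. \tag{3}$$
Summing over the positive entries of column $j$ gives
$$\sum_i\frac{Q_{ij}^2}{P_{ij}}=c_j,\qquad \sum_i\frac{(Q_{ij}-P_{ij})^2}{P_{ij}}=c_j(a_j-1). \tag{4}$$
Because $a\ge\mathbf 1$, the column sums of $T_{k+1}$ are at least $c/\mu_k$. Hence (3) also yields
$$Q_{k+1}\mathbf 1\le\mu_kr,\qquad \sum_jc_ja_j=\mu_k,\qquad \|T_{k+1}^T\mathbf 1-c\|_1\le2(\mu_k-1). \tag{5}$$

### 3.2 Decrease of the Eigenvalue

Let $Q\ge0$ have column sums $c$ and row sums $p\le\nu r$. For any $z$ and $y=(Q^Tz)./c$, expanding the variance of $z$ in each column gives
$$\nu\sum_ir_iz_i^2-\sum_jc_jy_j^2=\sum_i(\nu r_i-p_i)z_i^2+\sum_j\frac1{c_j}\sum_{i<i'}Q_{ij}Q_{i'j}(z_i-z_{i'})^2 . \tag{6}$$
In particular, $\mu(Q)\le\nu$. To quantify the difference, define for each nonempty row set $S$
$$w(S)=\sum_{i\in S}(\nu r_i-p_i)+\sum_j\min\{Q(S,j),\,Q(S^c,j)\}.$$

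**Lemma 3.2.** *In this setting, the following hold.*

*(a) If $d_1,\dots,d_n>0$ and $w(S)\ge d_{|S|}\,r(S)$ for all nonempty $S$, then*
$$\mu(Q)\le\nu-\Big(2\sum_{s=1}^n\frac1{d_s}\Big)^{-1}.$$

*(b) For every $S$ there is a column set $C$ with $w(S)\ge|\nu r(S)-c(C)|$.*

*(c) If $K>0$ and $Q=Q(v)$, then $Q_{ij}\ge r_ic_j/\Theta$. Consequently, $w(S)\ge\min\{r(S),r(S^c)\}/\Theta$.*

*Proof.* (a) Let $z\ge0$, and order the rows so that $z_1\ge\dots\ge z_n\ge z_{n+1}:=0$. Put $g_s=z_s-z_{s+1}$ and $S_s=\{1,\dots,s\}$. For $i<i'$ we have
$$z_i^2\ge\sum_{s\ge i}g_s^2,\qquad (z_i-z_{i'})^2\ge\sum_{i\le s<i'}g_s^2 .$$
Also $Q(S,j)Q(S^c,j)/c_j\ge\frac12\min\{Q(S,j),Q(S^c,j)\}$. Hence the right side of (6) is at least
$$\frac12\sum_sg_s^2\,w(S_s)\ \ge\ \frac12\sum_ir_i\sum_{s\ge i}d_sg_s^2\ \ge\ \frac{\sum_ir_iz_i^2}{2\sum_s1/d_s}.$$
The last step is Cauchy–Schwarz applied to $z_i=\sum_{s\ge i}g_s$. Now use (1).

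(b) Take $C=\{j:Q(S,j)>c_j/2\}$. Then
$$\nu r(S)-c(C)=\sum_{i\in S}(\nu r_i-p_i)+Q(S,C^c)-Q(S^c,C).$$
The absolute values of the three terms add up to $w(S)$.

(c) Let $T=T(v)$, with column sums $q$. The definition of $\Theta$ gives $\Theta K_{ij}(Kv)_{i'}\ge K_{i'j}(Kv)_i$, that is, $\Theta T_{ij}/r_i\ge T_{i'j}/r_{i'}$. Averaging over $i'$ with weights $r_{i'}$ gives $\Theta T_{ij}\ge r_iq_j$. Finally, $Q_{ij}=T_{ij}c_j/q_j$. ∎

By (a) and (b), the eigenvalue can stagnate only near the finite set
$$\mathcal R=\{c(C)/r(S):\ S\ne\emptyset\},$$
which does not depend on $K$.

## 4 Convergence of Acc-SK

### 4.1 Global Convergence and a Rate Independent of the Entries

For a column set $C$, let $N(C)$ be its set of neighbors in the graph of $K$. Define the Hall ratio
$$\mu_*=\max_{C\neq\emptyset}\frac{c(C)}{r(N(C))}\ \ge1 .$$
By the max-flow min-cut theorem, $\mu_*=1$ exactly when some nonnegative matrix with marginals $r,c$ is supported within the graph of $K$. Let $\gamma$ be the distance from $\mu_*$ to the next larger element of $\mathcal R$, with $\gamma=\infty$ if there is none.

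**Theorem 4.1.** *For every $v_0>0$, the following hold.*

*(a) The sequence $\mu_k$ is nonincreasing and converges to $\mu_*$.*

*(b) Whenever $\mu_k\le\mu_*+\gamma/2$,*
$$\mu_{k+1}-\mu_*\le\Big(1-\frac1{2n}\Big)(\mu_k-\mu_*).$$
*If the marginals are uniform and $\mu_*=1$, then $\gamma\ge1/\operatorname{lcm}(n,m)$.*

*(c) Suppose that $K>0$, and put $\beta=\Theta/\min_jc_j$. Then $T_k\to T_*$, and for all $k$,*
$$\max_{ij}\Big|\log\frac{(T_{k+1})_{ij}}{(T_*)_{ij}}\Big|\le d_H(v_{k+1},v_*)\le\beta(\mu_k-1),\qquad \mu_{k+1}-1\le\frac{\beta^2}4(\mu_k-1)^2 .$$

By (5), the marginal error therefore tends to zero geometrically whenever the marginals are feasible, even if no exact scaling exists.

*Proof.* (a) Monotonicity follows from (5) and (6). Taking $z$ in (1) to be the indicator of $N(C)$ shows that $\mu_k\ge\mu_*$.

Suppose that $\nu:=\lim\mu_k>\mu_*$. Every limit point of $(Q_k)$ has column sums $c$ and row sums at most $\nu r$. Call a connected component of its graph *full* if each row $i$ in that component has sum $\nu r_i$. Choose a limit point $Q'$ with the largest number of columns in full components. We will find a limit point with more.

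By (5), the vectors $a$ in (3) are bounded. Pass to a subsequence of steps along which
$$Q_{k+1}\to Q',\qquad Q_k\to\bar Q,\qquad a\to\bar a,\qquad \frac{Kv_{k+1}}{\|Kv_{k+1}\|_\infty}\to x .$$
Then $P\to Q'\mathcal D(\bar a)$, and this matrix has row sums $\nu r$.

*Every full component $(S,C)$ of $Q'$ is a full component of $\bar Q$.* For $i\in S$ we have $\sum_jQ'_{ij}(\bar a_j-1)=0$, so $\bar a_j=1$ on $C$. By the second identity in (4), the columns of $\bar Q$ and $Q'$ indexed by $C$ coincide. These columns already give each row $i\in S$ the sum $\nu r_i$. Hence no other column of $\bar Q$ meets $S$, which proves the claim.

Now put $U=\{i:x_i>0\}\neq\emptyset$ and $V=\{j:N(j)\subseteq U\}$.

*No column of $V$ lies in a full component of $Q'$.* Column $j$ of $Q_{k+1}$ is proportional to $(r_iK_{ij}/(Kv_{k+1})_i)_i$. Thus $Q'(U,V^c)=0$, while $Q'_{ij}>0$ for $j\in V$ and $i\in N(j)$. A component that meets $V$ therefore has the form $(N(C),C)$ with $C\subseteq V$. Its mass is $c(C)\le\mu_*r(N(C))<\nu r(N(C))$, so it is not full.

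*Some column of $V$ lies in a full component of $\bar Q$.* For $i\in U$ we have $\sum_{j\in V}P_{ij}\to\nu r_i$. Multiplying by $z_i^2$, summing over $U$ and using (3), we get
$$\sum_{j\in V}c_jy_j^2=(\nu+o(1))\sum_{i\in U}r_iz_i^2 .$$
Set $z$ to zero outside $U$, which does not change $y_j$ for $j\in V$. Normalize it and pass to a limit. This gives $\bar z\ge0$ and $\bar y=(\bar Q^T\bar z)./c$ with $\sum_ir_i\bar z_i^2=1$ and $\sum_{j\in V}c_j\bar y_j^2=\nu$.

Both sums on the right of (6) must then vanish for $\bar Q$ and $\bar z$. So $\bar z$ is constant on each component of $\bar Q$, and it is zero on the components that are not full. Some $j\in V$ has $\bar y_j>0$, and this column lies in a full component.

The three claims contradict the choice of $Q'$.

(b) Under the hypothesis, the distance from $\mu_k$ to $\mathcal R$ is $\mu_k-\mu_*$. If it is zero, use (a). Otherwise apply Lemma 3.2(a) and (b) to $Q_{k+1}$, with $\nu=\mu_k$ and every $d_s$ equal to $\mu_k-\mu_*$.

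For uniform marginals, $\mathcal R$ consists of the numbers $tn/(sm)$ with $1\le s\le n$ and $0\le t\le m$. Any of these that exceeds $1$ does so by at least $\gcd(n,m)/(nm)$.

(c) Here $\mu_*=1$. Write $D=d_H(v_{k+1},v_*)$, and scale $x=v_{k+1}./v_*$ so that $\min x=1$ and $\max x=e^D$. Apply Lemma 3.1 to $(v_*,v_{k+1})$. By Lemma 3.2(c),
$$z_i=\sum_j\frac{(T_*)_{ij}}{r_i}x_j\ge1+\frac{e^D-1}{\beta}.$$
By (2), $R(v_{k+1})\ge(\min z)v_*$. On the other hand, $R(v_{k+1})\le J(v_k)v_{k+1}=\mu_kv_{k+1}$. Comparing these at a coordinate where $x_j=1$ gives
$$D\le e^D-1\le\beta(\mu_k-1).$$
The ratio $(T_{k+1})_{ij}/(T_*)_{ij}=x_j/z_i$ lies in $[e^{-D},e^D]$. This proves the first estimate and, with (a), convergence.

Finally, Lemma 3.1 gives $J(v_{k+1})v_*\le\cosh^2(D/2)\,v_*$. Hence
$$\mu_{k+1}-1\le\sinh^2(D/2)\le(e^D-1)^2/4,$$
which proves the second estimate. ∎

### 4.2 Iteration Complexity

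It remains to bound the time that $\mu_k$ spends passing the points of $\mathcal R$. Near such a point, the guaranteed decrease can be exponentially small in $\lambda$. However, it grows with the distance from that point, so the total cost is only logarithmic in $\Theta$.

**Theorem 4.2.** *Let $K>0$, let the marginals be uniform, and let $0<\varepsilon\le1/4$. For every $v_0>0$,*
$$e^{-\varepsilon}T_*\le T_k\le e^{\varepsilon}T_*\qquad\text{whenever}\qquad k\ge36\,nm\log(nm\Theta)+1+\log_2\log_2\frac1\varepsilon .$$

*Proof.* Put $\eta=(nm\Theta)^{-2}$, and define
$$d_s(\nu)=\max\Big\{\eta,\ \min_{0\le t\le m}\Big|\nu-\frac{tn}{sm}\Big|\Big\},\qquad H(\nu)=\sum_{s=1}^n\frac1{d_s(\nu)} .$$
Suppose that $\mu_k\ge1+\eta$, and apply Lemma 3.2 to $Q_{k+1}$ with $\nu=\mu_k$. For a proper row set $S$, part (c) gives $w(S)/r(S)\ge1/(n\Theta)\ge\eta$. For the set of all rows, $w(S)=\mu_k-1\ge\eta$. Together with part (b), this shows that $w(S)\ge d_{|S|}(\mu_k)\,r(S)$ for all $S$. By part (a),
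$$\mu_k-\mu_{k+1}\ge\Delta:=\frac1{2H(\mu_k)}.$$

Each $d_s$ is $1$-Lipschitz, and $\Delta\le d_s(\mu_k)/2$. Thus $H\ge\frac23H(\mu_k)$ on $[\mu_k-\Delta,\mu_k]$, and
$$\int_{\mu_{k+1}}^{\mu_k}H(\nu)\,d\nu\ge\frac13. \tag{7}$$
Since $Q_0\mathbf 1\le nr$, all the $\mu_k$ lie in $[1,n]$. Moreover,
$$\int_1^nH(\nu)\,d\nu\le\sum_{s=1}^n\sum_{t=0}^m\int_1^n\frac{d\nu}{\max\{\eta,|\nu-tn/(sm)|\}}\le2n(m+1)\Big(1+\log\frac n\eta\Big).$$
As $n,m\ge2$, the right side is at most $12\,nm\log(nm\Theta)$. Summing (7) shows that the first index $k_0$ with $\mu_{k_0}<1+\eta$ satisfies $k_0\le36\,nm\log(nm\Theta)$.

Now use Theorem 4.1(c) with $\beta=m\Theta$. The numbers $\xi_k=\beta^2(\mu_k-1)$ satisfy $\xi_{k_0}\le1/4$ and $\xi_{k+1}\le\xi_k^2$. Hence the entrywise logarithmic error of $T_{k_0+i+1}$ is at most $\xi_{k_0+i}\le4^{-2^i}$. This proves the theorem. ∎

**Application to WDA.** The costs in WDA are squared distances between orthogonal projections of points from two classes. If these classes have diameters $D_1$ and $D_2$, expanding the squares gives $\log\Theta\le2\lambda D_1D_2$. Theorem 4.2 therefore bounds every inner solve in [13], uniformly over the projections.

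The stopping test used there, which compares consecutive iterates, is also justified when it is measured in $d_H$. Indeed, (5) and Lemma 3.1 give $\mu_k-1\le\sinh^2(d_H(v_k,v_{k+1})/2)$.

**Rational marginals.** Suppose that $n'r$ and $m'c$ are integer vectors. Replace row $i$ by $n'r_i$ copies and column $j$ by $m'c_j$ copies, and divide each entry of $v_0$ evenly among its copies. The new problem has uniform marginals and the same $\Theta$. Its Perron vectors are constant on copies, and summing over copies recovers the original iteration. So Theorem 4.2 holds with $n',m'$ in place of $n,m$.

**Inexact eigenvectors.** The computation leading to (5) shows that any $v'>0$ with $J(v)v'\le\nu'v'$ satisfies $Q(v')\mathbf 1\le\nu'r$. If $Q(v)\mathbf 1\le\nu r$, it therefore suffices to attain $\nu'\le(\nu+\mu(Q(v)))/2$ to keep half of the decrease in Lemma 3.2. This at most doubles the bound on $k_0$, and it changes the linear rate to $1-1/(4n)$.

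For uniform marginals and $1<\nu\le1+1/(2\operatorname{lcm}(n,m))$, no eigensolver is needed. One can take
$$\nu'=1+\Big(1-\frac1{4n}\Big)(\nu-1),\qquad v'=(\nu'I-J(v))^{-1}v .$$
Lemma 3.2 gives $\nu'>\mu(Q(v))$, so $v'>0$ and $J(v)v'\le\nu'v'$. From this threshold, $O(n\log(1/\varepsilon))$ linear solves give marginal error $\varepsilon$, independently of $K$.

## 5 A Matching Lower Bound

**Theorem 5.1.** *There are $n$, a cost matrix $M\in\{0,1\}^{n\times n}$, a vector $v_0>0$ and a constant $\alpha>0$ with the following property. For uniform marginals, $K=e^{-\lambda M}$ and all sufficiently large $\lambda$,*
$$\|T_k^T\mathbf 1-c\|_1\ge\tfrac13\qquad\text{for }1\le k\le\alpha\lambda .$$

The instance has two overloaded branches attached to a root. In each step, the small entry that links one of the branches to the root is roughly squared. The branches take turns, and each turn undoes the squaring of the other link. As a result, the entries of cost $1$ remain negligible for a long time.

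*Proof.* **Step 1: the instance.** We give a $7\times7$ instance with rational marginals. Copying rows and columns as in Section 4.2 makes them uniform. Multiplying $r$ and $c$ by a common constant does not change the iteration, so we leave them unnormalized.

Index rows and columns by the vertices of the rooted tree
$$0\to1\to2\to3\to4,\qquad 0\to1'\to2' .$$
Let $M_{ij}=0$ if $i=j$ or $i$ is a child of $j$, and let $M_{ij}=1$ otherwise. The thirteen positions of cost zero form a spanning tree of the bipartite graph. We call the entries there *tree entries*.

For a small rational $b>0$, put
$$(c_1,c_2,c_3,c_4)=(16125,\,1225,\,55,\,3),\qquad(c_{1'},c_{2'})=\big((5+b)(3+b),\,1\big).$$
Let $W$ be the sum of these six numbers. Set $r_l=c_l/2$ for $l\neq0$, and set $c_0=W$ and $r_0=3W/2$.

For $l\ne0$, *link* $l$ is the entry in row $l$ and the column of its parent. Links $1,1'$ are the *root links*, and links $2,3,4,2'$ are the *inner links*. We write $l+1$ for the child of $l\neq 0$.

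**Step 2: a limiting map.** Put $h(x,g)=2x-x^2/g$. For $g>0$, this function is increasing in $g$ and is at most $g$. Given a positive *profile* $F=(F_2,F_3,F_4,F_{2'})$, consider the following system for $\sigma>0$ and six numbers $G_l$:
$$\begin{gathered}G_4=c_4,\qquad G_{2'}=c_{2'},\qquad G_l=c_l+h(\sigma F_{l+1},G_{l+1})\quad(l=1,2,3,1'),\\ G_2,G_3>0,\qquad\min\{G_1,G_{1'}\}=0 .\end{gathered}\tag{8}$$
There is at most one solution. Indeed, by induction from the leaves, each $G_l/\sigma$ is strictly increasing in $1/\sigma$. When a solution exists, write $\Gamma(F)=(G_2,G_3,G_4,G_{2'})$.

Define
$$\varphi(\sigma)=55+6\sigma-3\sigma^2,\qquad\psi(\sigma,\sigma')=1225+h\big(\sigma\varphi(\sigma'),\varphi(\sigma)\big),$$
$$\Phi(\sigma,\sigma')=\big(\psi(\sigma,\sigma'),\,\varphi(\sigma),\,3,\,1\big).$$
After three or more applications of $\Gamma$, the profile is $\Phi(\sigma,\sigma')$, where $\sigma$ is the latest value in (8) and $\sigma'$ is the one before it. Starting from $\Phi(\sigma',\sigma'')$, the next profile is $\Phi(\sigma,\sigma')$, and
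$$G_1=16125+h\big(\sigma\psi(\sigma',\sigma''),\psi(\sigma,\sigma')\big).$$

At $x=5g$ we have $h=-15g$, $h_x=-8$ and $h_g=25$. At $\sigma=\sigma'=\sigma''=5$, this gives
$$\varphi=10,\qquad\varphi'=-24,\qquad\psi=1075,\qquad\nabla\psi=(-680,\ 960),$$
$$G_1=0,\qquad\nabla G_1=-25600\,\big(1,\,-2,\,\tfrac32\big).$$
By the implicit function theorem, for $F$ near $\Phi(5,5)$ the equation $G_1=0$ has a smooth solution $\sigma_A(F)$ near $5$. The equation $G_{1'}=0$ has the solution $(5+b)/F_{2'}$. Both $G_1$ and $G_{1'}$ decrease in $\sigma$ there. So for small $b$, system (8) is solved by
$$\sigma=\min\{\sigma_A(F),\ (5+b)/F_{2'}\},$$
and $\Gamma$ is continuous near $\Phi(5,5)$.

Start from $F^*=\Phi(5+b,5+b)$. The next eight values of $\sigma$ are $5+be_i+O(b^2)$, where
$$e_i=\min\{1,\ 2e_{i-1}-\tfrac32e_{i-2}\},\qquad e_{-1}=e_0=1 .$$
For $i=1,\dots,8$, the second argument of this minimum equals
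$$\tfrac12,\quad-\tfrac12,\quad-\tfrac74,\quad-\tfrac{11}4,\quad-\tfrac{23}8,\quad-\tfrac{13}8,\quad\tfrac{17}{16},\quad\tfrac{71}{16}.$$

Fix $b$ sufficiently small. Then $G_{1'}>0$ in steps $1$ to $6$. In steps $7$ and $8$ we have $G_1>0$ and $\sigma=5+b$. All eight values of $\sigma$ lie in $(4,6)$. By continuity, these properties hold for all initial profiles in a compact neighborhood $\mathcal N$ of $F^*$. Therefore
$$\Gamma^8(F)=F^*\qquad\text{for every }F\in\mathcal N. \tag{9}$$

**Step 3: Acc-SK follows this map.** Call $Q_k$ *$\theta$-regular* if

- its inner links are $\theta F$ for some $F\in\mathcal N$,
- its root links are at most $W\theta$, and
- all its tree entries are at least $\theta^5$.

We claim that there are $\theta_0,B>0$ with the following property. If $Q_k$ is $\theta$-regular and $e^{-\lambda/B}\le\theta\le\theta_0$, then $Q_{k+8}$ is $\tilde\theta$-regular for some $\tilde\theta\in[6^{-8}\theta,\theta]$. All implied constants below are independent of $\theta$, $\lambda$ and $k$.

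We first bound the entries off the tree. In each step, $P_{ij}\ge Q_{ij}^2/c_j$ by (4), and the numbers $a_j$ are bounded. Hence during these eight steps, all tree entries of the matrices $Q$ and $P$ lie between $\theta^{O(1)}$ and a constant.

Each off-tree entry is $e^{-\lambda}$ times an alternating product of tree entries. The same holds for the numbers $Q_{ij}^2/P_{ij}$. If $B$ is large enough, then $Q_{ij}$, $P_{ij}$ and $Q_{ij}^2/P_{ij}$ are therefore at most $\theta^2$ off the tree, throughout the eight steps.

Consider the first step. Let $f_l$ and $g_l$ be the links of $Q=Q_k$ and of $P$, and write $\mu_k=2(1+\theta')$. The row sums of $Q$ are at most $(2+O(\theta))r$, so $\theta'\le O(\theta)$. For $l\ne0$, equations (3) and (4) read
$$P_{ll}+g_l=c_l(1+\theta')+O(\theta^2),\qquad \frac{Q_{ll}^2}{P_{ll}}+\frac{f_{l+1}^2}{g_{l+1}}=c_l+O(\theta^2),$$
where $Q_{ll}=c_l-f_{l+1}+O(\theta^2)$. Terms with index $l+1$ are omitted at the leaves.

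The first equation gives $P_{ll}\le c_l+O(\theta)$. The second then gives $f_{l+1}^2/g_{l+1}=O(\theta)$, so the inner links of $P$ are $\Omega(\theta)$. Solving the second equation for $P_{ll}$ and substituting it into the first yields
$$g_l=c_l\theta'+h(f_{l+1},g_{l+1})+O(\theta^2). \tag{10}$$
In particular, all $g_l$ are $O(\theta)$, and the equation at a leaf shows that $\theta'=\Omega(\theta)$.

In column $0$ we have $Q_{00}\le W$ and $P_{00}=3W+O(\theta)$. So (4) forces $f_1^2/g_1+f_{1'}^2/g_{1'}\ge W/2$, and hence
$$\min\{g_1,g_{1'}\}=O(\theta^2). \tag{11}$$

By (10) and (11), as $\theta\to0$ every limit point of $(\theta/\theta',\,g/\theta')$ solves (8) for the corresponding limit of the profiles. By uniqueness and compactness, $(\theta/\theta',\,g/\theta')=(\sigma,G)+o(1)$, uniformly in $F$.

The column sums of $P$ give $a_l=1+O(\theta)$ for $l\ne0$, and $a_0=3+O(\theta)$. Thus $Q_{k+1}$ has inner links $\theta'(\Gamma(F)+o(1))$ and root links $\theta'(G_l/3+o(1))$. The root links are at most $W\theta'$, because $h(x,g)\le g$ implies $G_l\le W$.

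The same argument applies to the next seven steps. The final scale $\tilde\theta$ lies in $[6^{-8}\theta,\theta]$. By (9), the final profile is $F^*+o(1)$, which lies in $\mathcal N$.

It remains to bound the root links from below. Link $1$ is $\Omega(\theta)$ after step $8$, since $G_1>0$ in that step. Link $1'$ is $\Omega(\theta)$ after step $6$, and so it is $\Omega(\theta^4)$ after step $8$, by $P_{ij}\ge Q_{ij}^2/c_j$. For small $\theta_0$, all tree entries are therefore at least $\tilde\theta^5$. This proves the claim.

**Step 4: the starting vector.** Let $P^\circ$ be supported on the tree, with inner links $\theta_0F^*$, root links $\theta_0$ and row sums $2r$. Put $K_\infty=\lim_{\lambda\to\infty}K$. Because the support is a tree, $P^\circ=\mathcal D(u)K_\infty\mathcal D(v_0)$ for some positive $u$ and $v_0$. For this $v_0$, we have $T_0\to P^\circ/2$ as $\lambda\to\infty$.

The column sums of $P^\circ$ are $c_l+O(\theta_0)$ for $l\neq0$, and $3W+O(\theta_0)$ for $l=0$. So if $\theta_0$ was chosen small enough, $Q_0$ is $\theta_0$-regular for all large $\lambda$.

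Step 3 now applies repeatedly, for at least $\lambda/(B\log6)-O(1)$ iterations. In each of them, column $0$ of $T_{k+1}=P/\mu_k$ has sum $3W/2+O(\theta_0)$, whereas its target is $W$. The total mass is $2W$. Hence the normalized $\ell_1$ error is at least $1/2-O(\theta_0)\ge1/3$. ∎

Replacing $K$ by $K\mathcal D(v_0)$ leaves $\Theta$ unchanged. So $\Omega(\log\Theta)$ iterations can also be necessary from the uniform starting vector used in [13].

## 6 Conclusion and Future Works

**Conclusion.** The SCF iteration for matrix balancing converges globally without safeguards. Its eigenvalue decreases at a guaranteed speed except near finitely many ratios determined by the marginals. For uniform marginals and bounded costs, this gives a polynomial iteration bound whose dependence on $\lambda$ is optimal. It also proves the convergence of the inner solver that is used in [13]. The monotonicity assumption made there for the outer WDA iteration is a separate question, which we have not addressed.

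**Future works.** We do not know whether the factor $nm$ in Theorem 4.2 is necessary, and the experiments in [3, 13] suggest much smaller counts on typical data. For general rational marginals, our bound depends on their denominators. It remains open whether a bound polynomial in their bit length holds.
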